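# Limits of the Duality Principle in Gibbs Sampling for Finite Mixtures

Claude

*Autonomous unpublished manuscript*

SUMMARY

Data augmentation for a finite mixture is uniformly ergodic when its missing data form an irreducible finite Markov chain. We determine how much of this *duality principle* of Diebolt and Robert survives when the parameter is updated in several blocks. Geometric ergodicity and polynomial rates of strong mixing pass from the complete data samplers to the full sampler, whereas uniform ergodicity does not. The proof rests on a lower bound for the probability that a systematic scan stays in a set, which shows that every geometrically ergodic Gibbs sampler for a joint density has an $L_2$ spectral gap.

We then consider $d$-variate normal mixtures with at least two components and proper conjugate priors. If means and covariance matrices are drawn as separate blocks, the sampler is geometrically ergodic without any bound on the variances, but it is never $\phi$ mixing. If $d\ge2$ and the covariance entries are drawn one at a time, it is never geometrically ergodic. In that case, let $\nu$ be the smallest prior number of degrees of freedom. For $\nu>3$, the strong mixing coefficients have exact order $m^{-(\nu-d+1)/4}$ for every sample. The weight of the corresponding component obeys a central limit theorem if and only if $\nu>d+3$.

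*Keywords*: CENTRAL LIMIT THEOREM; DATA AUGMENTATION; GEOMETRIC ERGODICITY; INVERSE WISHART PRIOR; SPECTRAL GAP; SYSTEMATIC SCAN

## 1. INTRODUCTION

### 1.1. *Duality in Mixture Estimation*

Let $x_1,\dots,x_n$ be a sample from $\sum_{j=1}^k p_jf(\cdot|\gamma_j)$. Let $\theta$ collect the unknown parameters and let $z$ record the component of each observation. Diebolt and Robert (1994) studied two algorithms for the posterior distribution $\pi$ of $(z,\theta)$. (We omit the conditioning on the sample.) *Data augmentation* alternates between $\pi(z|\theta)$ and $\pi(\theta|z)$. The *fully conditional sampler* splits $\theta$ into blocks $\theta_1,\dots,\theta_s$, and one sweep is

$$
\begin{aligned}
&\text{(a) draw } z \text{ from } \pi(z|\theta),\\
&\text{(b) for } j=1,\dots,s, \text{ draw } \theta_j \text{ from } \pi(\theta_j|z,\theta_i,\ i\ne j).
\end{aligned}\tag{1.1}
$$

Under data augmentation the values of $z$ form a finite Markov chain. From this Diebolt and Robert obtained geometric convergence, $\phi$ mixing and a central limit theorem (CLT) for essentially any proper prior. Under algorithm (1.1) the values of $z$ are no longer Markov. They proved ergodicity in general, and recovered the three stronger properties for univariate normal mixtures whose variances are confined to a compact interval.

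We ask how far these results can be improved. Call step (b), iterated with $z$ held fixed, a *complete data sampler*. Section 3 shows that algorithm (1.1) inherits geometric and polynomial rates from its complete data samplers, for any $s$, as soon as data augmentation is irreducible. Two examples show that the statement fails for $\phi$ mixing, and that it fails if step (b) is replaced by a general invariant kernel. The lower bounds behind the proof are derived in Section 2.

Section 4 shows that conjugate normal mixtures can already lose all three properties. The rate of convergence in that example is set by the prior of an empty component, so its exponent does not improve with the sample size.

### 1.2. *Earlier Work*

For reversible chains, geometric ergodicity is equivalent to a spectral gap in $L_2$ (Roberts and Rosenthal, 1997). This covers Gibbs samplers with two blocks; see also Qin and Jones (2022). For non-reversible chains the equivalence fails, and so can the CLT under a second-moment condition (Häggström, 2005; Kontoyiannis and Meyn, 2012).

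The closest result to our theorem 1 is due to Chlebicka *et al.* (2025): if one scan of a Gibbs sampler has a spectral gap, then all scans have one. The step that we add is from geometric ergodicity of a systematic scan to a spectral gap. We know of no earlier proof of it for three or more blocks.

Once gaps are available, they are transferred by a variance decomposition of a familiar kind (Qin *et al.*, 2025; Qin, 2026). For polynomial rates we use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu *et al.*, 2022). Papaspiliopoulos and Roberts (2008) showed how heavy tails and the choice of parameters can destroy geometric ergodicity in hierarchical linear models. For mixtures, Hobert *et al.* (2011) and Ascolani *et al.* (2026) studied and accelerated samplers driven by a Markov chain of allocations, where the difficulty considered here does not arise.

### 1.3. *Measures of Convergence*

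Let $\pi$ be a distribution for $\eta=(\eta_1,\dots,\eta_t)$. We assume throughout that it has a density with respect to a product of $\sigma$-finite measures on standard Borel spaces. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\pi)$.

Let $P_j$ be conditional expectation given all the blocks except $\eta_j$. It is an orthogonal projection, and the Gibbs sampler $(\eta^{(m)})$ has transition operator $K=P_1\cdots P_t$. The quantity

$$
\mathcal E(f)=\sum_{j=1}^t\|f-P_jf\|^2
$$

does not depend on the order of the blocks. For the stationary chain put

$$
\alpha(m)=\sup_{|f|,|g|\le1}\big|\mathrm{cov}\{f(\eta^{(0)}),g(\eta^{(m)})\}\big|,\qquad
\phi(m)=\operatorname*{ess\,sup}_\eta\ \sup_B|K^m(\eta,B)-\pi(B)|.
$$

The first is the strong mixing coefficient, up to a factor 4. The chain is *$\phi$ mixing*, or uniformly ergodic, if $\phi(m)\to0$. It is *geometrically ergodic* if, for some $\rho<1$ and almost every $\eta$, the total variation distance from $K^m(\eta,\cdot)$ to $\pi$ is at most $C(\eta)\rho^m$.

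The measure $K(\eta,\cdot)$ has a density with respect to $\pi$ for almost every $\eta$. Approximating this density in $L_1$ by bounded functions shows that $\alpha(m)\to0$ implies convergence in total variation from every such $\eta$.

In algorithm (1.1), $\eta=(z,\theta_1,\dots,\theta_s)$ and $Kg$ is a function of $\theta$ alone. The chain $(\theta^{(m)})$ therefore has its strong mixing coefficient between $\alpha(m+1)$ and $\alpha(m)$, and it is geometrically ergodic exactly when $(\eta^{(m)})$ is.

The letters $c$ and $C$ denote positive constants. They may change from line to line and may depend on the prior and on the sample.

## 2. LOWER BOUNDS FOR SYSTEMATIC SCANS

### 2.1. *Correlation Bounds*

Inequality (2.1) below is standard for products of projections, and inequality (2.2) is a sector condition in the sense of Varadhan (1995).

*Lemma 1.* Let $D(g)=\|g\|^2-\|Kg\|^2$. For $f,g\in L_2(\pi)$ and $m\ge1$,

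$$
\mathcal E(g)\le t^2D(g),\tag{2.1}
$$

$$
|\langle f,g-Kg\rangle|^2\le\mathcal E(f)D(g)\le\mathcal E(f)\,\mathbf E\big[\{g(\eta^{(1)})-g(\eta^{(0)})\}^2\big],\tag{2.2}
$$

$$
\mathrm{var}(f)\le m\,\mathcal E(f)+2\alpha(m)\|f\|_\infty^2.\tag{2.3}
$$

*Proof.* Put $g_t=g$ and $g_{j-1}=P_jg_j$. Then $g_0=Kg$ and $D(g)=\sum_j\|g_j-g_{j-1}\|^2$. Since $g_{j-1}$ is in the range of $P_j$,

$$
\|g-P_jg\|^2\le\|g-g_{j-1}\|^2\le tD(g),
$$

which gives inequality (2.1).

Next, $\langle f,g-Kg\rangle=\sum_j\langle f-P_jf,\,g_j-g_{j-1}\rangle$, and the Cauchy–Schwarz inequality gives the first part of (2.2). The second part holds because the expectation equals $D(g)+\|g-Kg\|^2$.

Finally, centre $f$ and sum the first part over $g=K^lf$, $0\le l<m$. Since $\sum_lD(K^lf)\le\mathrm{var}(f)$,

$$
\mathrm{var}(f)-\mathrm{cov}\{f(\eta^{(0)}),f(\eta^{(m)})\}\le\{m\,\mathcal E(f)\,\mathrm{var}(f)\}^{1/2}\le\tfrac12\{m\,\mathcal E(f)+\mathrm{var}(f)\}.
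$$

This gives inequality (2.3). $\square$

### 2.2. *Trapping*

Suppose that $\mathcal E(\mathbf I_A)\le\epsilon\,\pi(A)$, where $\mathbf I_A$ is the indicator of $A$. Lemma 1 then controls the chain for about $1/\epsilon$ sweeps. For geometric rates we need a bound at all times, and general non-reversible chains admit none: they may cross $A$ in $1/\epsilon$ steps and then leave it with certainty. The next result shows that a Gibbs sampler cannot do so.

*Lemma 2.* Suppose that $\pi(A)>0$ and $\mathcal E(\mathbf I_A)\le\epsilon\,\pi(A)$, with $(t+1)\epsilon\le\frac12$. There is a set $B\subset A$ with $\pi(B)\ge\pi(A)/2$ such that the stationary chain satisfies, for every $m$,

$$
P(\eta^{(0)}\in B,\dots,\eta^{(m)}\in B)\ge\pi(B)\exp\{-2(t+1)\epsilon m\}.
$$

The proof adapts two ideas from graph theory. One is the repeated deletion of vertices of small degree. The other is the counting of walks by Jensen's inequality, as in Alon *et al.* (2002).

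*Proof.* For $0\le u\le1$ and any set $B$, define

$$
\psi(u)=\min(tu,\,1-u),\qquad\Psi(B)=\sum_{j=1}^t\mathbf E[\psi(P_j\mathbf I_B)].
$$

The two branches of $\psi$ meet at $u=1/(t+1)$. Since $\psi(u)\le(t+1)u(1-u)$, we have

$$
\Psi(A)\le(t+1)\,\mathcal E(\mathbf I_A)\le(t+1)\epsilon\,\pi(A).
$$

To *prune* $B$ in direction $j$ is to replace it by $B'=B\setminus N$, where $N=\{P_j\mathbf I_B\le1/(t+1)\}$. Let $w=\pi(B\cap N)$. Membership of $N$ does not depend on $\eta_j$, so $P_j\mathbf I_{B'}=(1-\mathbf I_N)P_j\mathbf I_B$. The $j$th term of $\Psi$ therefore falls by exactly $t\,\mathbf E[\mathbf I_NP_j\mathbf I_B]=tw$.

For $i\ne j$, the difference $P_i\mathbf I_B-P_i\mathbf I_{B'}$ is non-negative and has mean $w$. The slope of $\psi$ is never below $-1$, so the $i$th term rises by at most $w$. Hence

$$
\Psi(B')\le\Psi(B)-\pi(B\setminus B').
$$

Start from $A$, prune in the directions $1,\dots,t$ cyclically, and let $B$ be the decreasing limit. By bounded convergence, $\Psi(B)+\pi(A\setminus B)\le\Psi(A)$. It follows that

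$$
\pi(B)\ge\pi(A)/2,\qquad\Psi(B)\le2(t+1)\epsilon\,\pi(B).
$$

Put $u_j=P_j\mathbf I_B$. Just after each pruning in direction $j$, the corresponding conditional probability lies in the closed set $\{0\}\cup[1/(t+1),1]$. Its limit $u_j$ lies there too, almost surely. On this set $-u\log u\le\psi(u)$, so

$$
-\sum_j\mathbf E[\mathbf I_B\log u_j]=-\sum_j\mathbf E[u_j\log u_j]\le2(t+1)\epsilon\,\pi(B).\tag{2.4}
$$

Now consider the Gibbs sampler for $\pi(\cdot|B)$. Its update of block $j$ has kernel $\mathbf I_B(\eta')P_j(\eta,\mathrm d\eta')/u_j(\eta)$. Run it in its stationary regime, let $Y_0,\dots,Y_{mt}$ be its states after successive single updates, and let $j(l)$ be the block changed by update $l$. The probability that the original chain starts in $B$ and stays there during all $mt$ updates equals

$$
\pi(B)\,\mathbf E\Big[\prod_{l=1}^{mt}u_{j(l)}(Y_{l-1})\Big].
$$

Every $Y_l$ has distribution $\pi(\cdot|B)$. By Jensen's inequality and (2.4), the expectation is at least $\exp\{-2(t+1)\epsilon m\}$. $\square$

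### 2.3. *Convergence*

*Theorem 1.* For a Gibbs sampler with any number of blocks, the following are equivalent:

(a) it is geometrically ergodic;

(b) $\alpha(m)\le C\rho^m$ for some $C$ and some $\rho<1$;

(c) $\mathrm{var}(f)\le C\,\mathcal E(f)$ for some $C$ and all $f\in L_2(\pi)$;

(d) $K$ has norm less than 1 on the centred functions of $L_2(\pi)$.

Moreover, for $\beta>0$, we have $\alpha(m)=O(m^{-\beta})$ if and only if there is a $C$ such that

$$
\mathrm{var}(f)\le C\{m\,\mathcal E(f)+m^{-\beta}\|f\|_\infty^2\}\quad\text{for all bounded }f\text{ and all }m\ge1.\tag{2.5}
$$

*Proof.* For a geometrically ergodic chain, the $\pi$-average of the total variation distance decreases geometrically (Nummelin and Tuominen, 1982). Thus (a) implies (b).

Assume (b), with $C\ge1$. Take $A$ with $0<\pi(A)\le\frac12$ and put $\epsilon=\mathcal E(\mathbf I_A)/\pi(A)$. If $(t+1)\epsilon\le\frac12$, lemma 2 gives a set of probability $b\in(0,\frac12]$ with

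$$
b\exp\{-2(t+1)\epsilon m\}\le b^2+C\rho^m\qquad\text{for all }m.
$$

Choose the least $m$ such that $C\rho^m\le b^2/4$. Then $m\le C_1\log(1/b)$, where $C_1$ depends only on $C$ and $\rho$. Also

$$
\exp\{-2(t+1)\epsilon m\}\le5b/4\le b^{1/2},
$$

so $\epsilon\ge1/\{4(t+1)C_1\}$. In all cases, therefore, $\epsilon$ is bounded away from 0 uniformly in $A$. This says that the reversible kernel $t^{-1}\sum_jP_j$, whose Dirichlet form is $\mathcal E/t$, has positive conductance. By Cheeger's inequality (Lawler and Sokal, 1988) it has a spectral gap, which is (c).

Inequality (2.1) shows that (c) implies (d). Under (d), $\alpha(m)\to0$, so by Section 1.3 the chain is irreducible and aperiodic outside a null set. Any such chain satisfying (d) is geometrically ergodic (Kontoyiannis and Meyn, 2012).

For the last assertion, necessity of (2.5) follows from inequality (2.3). Conversely, assume (2.5) with $C\ge1$. Let $|f|\le1$ and $v_l=\mathrm{var}(K^lf)$. If $v_l>0$, apply (2.5) and (2.1) to $K^lf$ with $m=\lceil(2C/v_l)^{1/\beta}\rceil$, to obtain

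$$
v_l-v_{l+1}\ge c\,v_l^{1+1/\beta}.
$$

Thus $v_l^{-1/\beta}$ increases by at least $c/\beta$ at each step, and $v_l\le Cl^{-\beta}$. The same holds for the adjoint $K^*=P_t\cdots P_1$. For centred $f$ and $g$, write $\langle f,K^mg\rangle=\langle K^{*l}f,K^{m-l}g\rangle$ with $l=\lfloor m/2\rfloor$. The Cauchy–Schwarz inequality then gives $\alpha(m)=O(m^{-\beta})$. $\square$

Conditions (c) and (2.5) do not involve the order of the blocks. Under (d), every centred $h\in L_2(\pi)$ equals $g-Kg$ for some $g\in L_2(\pi)$, which implies the CLT (Gordin and Lifšic, 1978). We record both consequences.

*Corollary 1.* If a Gibbs sampler is geometrically ergodic for one order of its blocks, it is so for every order, and the CLT holds for every function with finite variance.

We shall also use the fact that (c) and (2.5) pass to finite products of distributions. This follows from the Efron–Stein inequality, which bounds the variance under a product by the sum of the expected variances over the separate factors.

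## 3. DUALITY FOR THE FULLY CONDITIONAL SAMPLER

### 3.1. *Transfer of Rates*

*Theorem 2.* Suppose that $z$ takes finitely many values and that its chain under data augmentation is irreducible.

(a) If every complete data sampler is geometrically ergodic, so is algorithm (1.1), and the CLT holds for every function with finite posterior variance.

(b) If every complete data sampler has $\alpha(m)=O(m^{-\beta})$, so has algorithm (1.1).

*Proof.* Let $P_0f=\mathbf E[f|\theta]$ and $\bar f=\mathbf E[f|z]$. Let $\rho_0<1$ be the second largest eigenvalue of the finite chain. The Dirichlet form of that chain is $\|g-P_0g\|^2$, so

$$
(1-\rho_0)\,\mathrm{var}(\bar f)\le\|\bar f-P_0\bar f\|^2\le2\|f-P_0f\|^2+2\|f-\bar f\|^2.
$$

Since $\mathrm{var}(f)=\mathrm{var}(\bar f)+\|f-\bar f\|^2$, this gives

$$
\mathrm{var}(f)\le\frac3{1-\rho_0}\Big\{\|f-P_0f\|^2+\sum_z\pi(z)\,\mathrm{var}(f|z)\Big\}.
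$$

If $\mathcal E_z$ denotes the form of the complete data sampler, then

$$
\mathcal E(f)=\|f-P_0f\|^2+\sum_z\pi(z)\,\mathcal E_z\{f(z,\cdot)\}.
$$

Hence condition (c) of theorem 1, and likewise inequality (2.5), passes from the finitely many complete data samplers to algorithm (1.1). Theorem 1 and corollary 1 complete the proof. $\square$

### 3.2. *Role of the Prior*

Unlike data augmentation, algorithm (1.1) needs a condition on the prior, and for bounded component densities no sample can remove it.

*Proposition 1.* Suppose that $p,\gamma_1,\dots,\gamma_k$ have independent proper priors and that each block lies within one of them. Suppose also that each $f(x_i|\cdot)$ is bounded and that component 1 is empty with positive posterior probability. If algorithm (1.1) is geometrically ergodic, or has $\alpha(m)=O(m^{-\beta})$, then the same is true of the Gibbs sampler with the same blocks for the *prior* of $\gamma_1$.

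*Proof.* Let $g$ be a function of $\gamma_1$, and let the superscript 0 refer to the prior. The posterior of $\gamma_1$ has a bounded density with respect to its prior. Since conditional expectations minimize mean-square error,

$$
\mathcal E(g)\le\sum_j\|g-P_j^0g\|^2\le C\,\mathcal E^0(g).
$$

Given an allocation $z_0$ that leaves component 1 empty, $\gamma_1$ follows its prior. Therefore $\mathrm{var}(g)\ge\pi(z_0)\,\mathrm{var}^0(g)$, and theorem 1 applies. $\square$

### 3.3. *Two Limits of the Principle*

#### 3.3.1. *Example 1*

Theorem 2 has no counterpart for $\phi$ mixing, even with $s=2$ and $z\in\{0,1\}$. For $l\ge2$, let $z_l$ be the parity of $l$ and let $w_l=(l!)^{-3}$. Give $(z,\theta_1,\theta_2)$ the following unnormalized masses.

| State | Mass |
|---|---|
| $(z_l,\ l,\ l)$ | $w_l$ |
| $(z_l,\ l-1,\ l)$ | $l\,w_l$ |
| $(z_l,\ l-1,\ l-1)$ and $(z_l,\ 0,\ l-1)$ | $l^2w_l$ each |
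| $(0,0,0)$ and $(1,0,0)$ | 1 each |

This is a mixture posterior. Take two equally weighted Bernoulli components with success probabilities $\pi(z|\theta)$, take the marginal of $\theta$ as the prior, and observe one success. Data augmentation is irreducible, because both values of $z$ are possible at $\theta=(0,0)$.

Hold $z=z_l$ fixed. From $(l,l)$ or $(l-1,l)$, one sweep leads to $(l-1,l-1)$ with probability at least $\frac14$. From $(l-1,l-1)$, $(0,l-1)$ or $(0,0)$, it leads to $(0,0)$ with probability at least $\frac14$, since $\sum_{l\ge2}l^2w_l<1$. Each complete data sampler is thus at $(0,0)$ after two sweeps with probability at least $1/16$, from any start. Both are uniformly ergodic.

A sweep of algorithm (1.1), however, moves $\theta$ from $(l,l)$ to $(l-1,l-1)$ with probability

$$
\frac{l+1}{l+2}\Big(\frac l{l+1}\Big)^2,
$$

which tends to 1 as $l\to\infty$. Hence $\phi(m)=1$ for every $m$.

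#### 3.3.2. *Example 2*

Theorem 2(a) also fails if step (b) is replaced by an arbitrary geometrically ergodic kernel that preserves $\pi(\theta|z)$. We use long deterministic excursions, as Häggström (2005) did.

Join cycles of lengths $l=1,2,\dots$ at a common point. Let $K_0$ choose cycle $l$ with probability $2^{-l}$ and then go round it one step at a time. Let $K_1$ do the same in the opposite direction. These kernels have the same invariant distribution. Both are geometrically ergodic, since their return times to the common point are geometric.

Let $z$ be a fair coin independent of $\theta$, and update $\theta$ by $K_z$. The resulting kernel $(K_0+K_1)/2$ is reversible. Cycle $l$ without the common point has conductance $1/(l-1)$, so there is no spectral gap. The chain is therefore not geometrically ergodic.

## 4. NORMAL MIXTURES

### 4.1. *The Algorithms*

Consider $n\ge1$ observations in $\mathbb R^d$ and $k\ge2$ components $\mathcal N(\mu_j,\Sigma_j)$, with independent conjugate priors

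$$
p\sim\mathcal D(\delta_1,\dots,\delta_k),\qquad\mu_j|\Sigma_j\sim\mathcal N(\xi_j,\Sigma_j/\kappa_j),\qquad\Sigma_j\sim\mathrm{IW}(\nu_j,S_j).
$$

Here $\delta_j,\kappa_j>0$, $\nu_j>d-1$ and $S_j$ is positive definite. The inverse Wishart distribution $\mathrm{IW}(\nu,S)$ has density proportional to $|\Sigma|^{-(\nu+d+1)/2}\exp\{-\mathrm{tr}(S\Sigma^{-1})/2\}$.

We call such a distribution for a pair $\gamma=(\mu,\Sigma)$ a *conjugate law*, and we call

$$
a=(\nu-d+1)/2
$$

its *index*. Given $z$, the parameters $p,\gamma_1,\dots,\gamma_k$ are independent. If $i_j$ observations are allocated to component $j$, then $\gamma_j$ has a conjugate law with $\nu_j+i_j$ degrees of freedom. The facts about Wishart matrices that we use are in Muirhead (1982), chapter 3.

We compare two versions of algorithm (1.1), each with its parameter blocks in any fixed order. The *block sampler* has blocks $p$, $\mu_j$ and $\Sigma_j$. The *entrywise sampler* further splits each $\Sigma_j$ into its $d(d+1)/2$ distinct entries. When $d=1$, both reduce to the sampler in example 4 of Diebolt and Robert (1994).

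### 4.2. *Block Updates*

In their proposition 2, the bounds on the variances can be removed for geometric ergodicity but not for $\phi$ mixing.

*Proposition 2.* For every $d\ge1$ and every sample, the block sampler is geometrically ergodic, and $\phi(m)=1$ for all $m$.

*Proof.* Consider one conjugate law and put $v=\mu-\xi$. Then $\Sigma|\mu\sim\mathrm{IW}(\nu+1,S+\kappa vv^{\mathrm T})$. After $\Sigma$ and then $\mu$ have been drawn, the new value of $v$ is distributed as

$$
v'=G^{-1/2}\big(N_0v+\kappa^{-1/2}S^{1/2}N\big),
$$

where $G\sim\chi^2_{2a+1}$, $N_0\sim\mathcal N(0,1)$ and $N\sim\mathcal N(0,I_d)$ are independent. The function

$$
r\mapsto\mathbf E\big|G^{-1/2}N_0\big|^r=\frac{\Gamma\{(1+r)/2\}\,\Gamma\{(2a+1-r)/2\}}{\Gamma(1/2)\,\Gamma(a+1/2)}
$$

is strictly convex and equals 1 at $r=0$ and $r=2a$. For $r=\min(1,a)$ we therefore have $\mathbf E|v'|^r\le\rho|v|^r+C$ with $\rho<1$. The transition density is positive and continuous, so compact sets are small, and this drift condition gives geometric ergodicity. Passing to products and applying theorem 2 proves the first assertion.

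For the second, fix $z$. A draw of $\mu_1$ tends to infinity in probability as $\|\Sigma_1\|\to\infty$, and a draw of $\Sigma_1$ does so as $|\mu_1|\to\infty$. There are finitely many $z$. By induction on the updates, $\|\Sigma_1^{(m)}\|\to\infty$ in probability for fixed $m$ as both starting values tend to infinity. Thus $\phi(m)=1$. $\square$

### 4.3. *Entrywise Updates*

*Theorem 3.* Let $d\ge2$, and label the components so that $\nu=\nu_1$ is the smallest of the $\nu_j$. For every sample, the entrywise sampler has the following properties.

(a) It is not geometrically ergodic, and for all $m\ge1$

$$
c\,m^{-(\nu-d+1)/2}\le\alpha(m)\le C\,m^{-(\nu-d+1)/4}.
$$

(b) If $\nu>3$, which is automatic when $d\ge4$, then for all $m\ge1$

$$
c\,m^{-(\nu-d+1)/4}\le\alpha(m)\le C\,m^{-(\nu-d+1)/4}.
$$

(c) In the stationary regime, $M^{-1/2}\sum_{m=1}^M(p_1^{(m)}-\mathbf E[p_1])$ converges in distribution to a centred normal law, possibly degenerate, if and only if $\nu>d+3$.

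For instance, take $d=2$ and all $\nu_j=4$. Then $\alpha(m)$ has order $m^{-3/4}$ for every $n$, and the CLT fails for a bounded parameter. Data augmentation for the same posterior is uniformly ergodic. For a single normal population, lemma 4 below gives $\alpha(m)=O(m^{-(n+3)/4})$, so it is the mixture structure that keeps the exponent from growing with $n$.

The next three sections prove the theorem.

### 4.4. *Lower Bound*

A large inverse Wishart matrix is typically close, relative to its size, to a matrix of rank 1. A diagonal entry can then move only by a distance of order 1 while the other entries are fixed. The following test functions measure this effect. Let $\chi(u)=\max(0,1-|u-2|)$ and, with double subscripts denoting entries, put

$$
f_\lambda(\Sigma)=\chi(\Sigma_{11}/\lambda)\,\chi(\Sigma_{22}/\lambda).
$$

*Lemma 3.* Consider a conjugate law with $d\ge2$, $\nu$ degrees of freedom and index $a$. Let $0<q\le2$ and $q<(\nu+1)/2$. For entrywise updates and $\lambda\ge1$,

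$$
c\lambda^{-a}\le\mathbf E[f_\lambda^2]\le\mathbf E[f_\lambda]\le C\lambda^{-a},\qquad\mathcal E(f_\lambda)\le C\lambda^{-a-q}.
$$

*Proof.* Let $\Sigma_*$ be $\Sigma$ without its first row and column, and define $S_*$ similarly. Put

$$
b=\Sigma_*^{-1}(\Sigma_{21},\dots,\Sigma_{d1})^{\mathrm T},\qquad\tau=\Sigma_{11}-b^{\mathrm T}\Sigma_*b.
$$

The pair $(\tau,b)$ is independent of $\Sigma_*$. The variable $1/\tau$ is a multiple of a $\chi^2_\nu$ variable, and $b$ given $\tau$ is normal with covariance $\tau S_*^{-1}$. Also $S_{22}/\Sigma_{22}\sim\chi^2_{2a}$, whence

$$
\mathbf E[f_\lambda]\le P(\Sigma_{22}\ge\lambda)\le C\lambda^{-a}.
$$

The leading $2\times2$ block of $\Sigma$ is again inverse Wishart. So $\Sigma_{11}=\tau'+b'^2\Sigma_{22}$, where $(\tau',b')$ is independent of $\Sigma_{22}$ and has a positive density. The event

$$
|\Sigma_{22}/\lambda-2|\le0.1,\qquad|b'^2-1|\le0.1,\qquad\tau'\le0.1
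$$

has probability at least $c\lambda^{-a}$, and $f_\lambda\ge\frac14$ on it. This proves the bounds on the moments.

Only the blocks $\Sigma_{11}$ and $\Sigma_{22}$ contribute to $\mathcal E(f_\lambda)$, and by exchanging the indices it suffices to treat the first. The function

$$
\tilde f=\chi(b^{\mathrm T}\Sigma_*b/\lambda)\,\chi(\Sigma_{22}/\lambda)
$$

does not depend on $\Sigma_{11}$, so this contribution is at most $\|f_\lambda-\tilde f\|^2$. We have

$$
(f_\lambda-\tilde f)^2\le\min(1,\tau/\lambda)^2\le(\tau/\lambda)^q.
$$

The difference vanishes unless $\Sigma_{22}\ge\lambda$ and $b^{\mathrm T}\Sigma_*b\le3\lambda$. By the Cauchy–Schwarz inequality, $\Sigma_{12}^2\le\Sigma_{22}\,b^{\mathrm T}\Sigma_*b$, so these conditions force $|\Sigma_{12}/\Sigma_{22}|\le\sqrt3$.

Now $\Sigma_{12}/\Sigma_{22}=v^{\mathrm T}b$, where $v$ is the first column of $\Sigma_*/\Sigma_{22}$, and $|v|\ge1$. Given $(\tau,\Sigma_*)$, this ratio is normal with variance at least $c\tau$. It therefore lies in $[-\sqrt3,\sqrt3]$ with probability at most $C\tau^{-1/2}$. Consequently

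$$
\|f_\lambda-\tilde f\|^2\le C\lambda^{-q}\,\mathbf E[\tau^{q-1/2}]\,P(\Sigma_{22}\ge\lambda).
$$

The moment is finite because $q-\frac12<\nu/2$. $\square$

Return to the mixture, let $a$ be the index of the prior of component 1, and apply $f_\lambda$ to the covariance matrix of that component. Given $z$, lemma 3 holds with index $a+i_1/2$, and $i_1=0$ has positive probability. Hence, for large $\lambda$,

$$
\mathrm{var}(f_\lambda)\ge c\lambda^{-a},\qquad\mathcal E(f_\lambda)\le C\lambda^{-a-q}.\tag{4.1}
$$

In inequality (2.3), take $\lambda^q$ to be a sufficiently large constant multiple of $m$. This gives $\alpha(m)\ge c\,m^{-a/q}$. The choice $q=1$ is always allowed, since $\nu>1$, and $q=2$ is allowed when $\nu>3$. These are the lower bounds of theorem 3. By theorem 1 they exclude geometric ergodicity.

### 4.5. *Upper Bound*

*Lemma 4.* For a conjugate law of index $a$ with entrywise updates, inequality (2.5) holds with $\beta=a/2$.

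We smooth $f$ over cubes on which the density is nearly constant, and then apply a Poincaré inequality in spectral co-ordinates. Narayanan *et al.* (2023) used cubes of Whitney type to analyse co-ordinate updates on convex bodies.

*Proof.* Regard $\gamma=(\mu,\Sigma)$ as a point of an open set $\Omega$ in Euclidean space. Put

$$
W=\Sigma^{-1},\qquad U=(\mu-\xi)^{\mathrm T}W(\mu-\xi),\qquad R=(1+\mathrm{tr}\,W)^2(1+U).
$$

*Step 1: cubes.* Let $Q(\gamma,r)$ be the open cube with centre $\gamma$ and half-side $r\epsilon/R(\gamma)$, where $\epsilon$ is a small constant. Within $Q(\gamma,1)$ we have

$$
(1-e)\Sigma\le\Sigma'\le(1+e)\Sigma,\qquad e=d\epsilon\,\mathrm{tr}(W)/R,
$$

in the order of symmetric matrices. Since $e(1+\mathrm{tr}\,W)(1+U)\le d\epsilon$, the change in $\Sigma$ alters each of $\log|\Sigma|$, $\mathrm{tr}\,W$, $\mathrm{tr}(SW)$ and $U$ by $O(\epsilon)$. The change in $\mu$ alters $U^{1/2}$ by $O\{\epsilon/(1+U)\}$, and hence $U$ by $O(\epsilon)$. We may thus fix $\epsilon$ so that every $Q(\gamma,1)$ lies in $\Omega$, and both $R$ and the density vary on it by a factor of at most 2.

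Choose a maximal disjoint family of cubes $Q(\gamma^i,1/10)$ and put $Q_i=Q(\gamma^i,1)$. Two intersecting cubes of the form $Q(\gamma,1)$ have sides within a factor 4 of each other. By maximality, the cubes $Q(\gamma^i,\frac12)$ therefore cover $\Omega$. By comparison of volumes, each $Q_i$ meets a bounded number of the others. Normalizing bump functions gives a smooth partition of unity $(\omega_i)$, with $\omega_i$ supported in $Q_i$ and $|\nabla\omega_i|\le CR$.

*Step 2: smoothing.* Let $|f|\le1$, let $f_i$ be the Lebesgue average of $f$ on $Q_i$, and put $g=\sum_i\omega_if_i$. Then $|g|\le1$ and

$$
g-f=\sum_i(f_i-f)\,\omega_i,\qquad\nabla g=\sum_i(f_i-f)\,\nabla\omega_i.
$$

Lebesgue measure on $Q_i$ is a product over the blocks, and $P_jf$ does not depend on block $j$. The Efron–Stein inequality therefore gives

$$
\int_{Q_i}(f-f_i)^2\,\mathrm d\gamma\le\sum_j\int_{Q_i}(f-P_jf)^2\,\mathrm d\gamma.
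$$

Insert the density, at the cost of a factor 2, and sum over $i$. Bounded overlap yields

$$
\|f-g\|^2+\mathbf E\big[R^{-2}|\nabla g|^2\big]\le C\,\mathcal E(f).\tag{4.2}
$$

*Step 3: spectral co-ordinates.* The conjugate law is generated by

$$
\Sigma=S^{1/2}O\,\mathrm{diag}(\mathrm e^{-y_i})\,O^{\mathrm T}S^{1/2},\qquad\mu=\xi+\kappa^{-1/2}S^{1/2}O\,\mathrm{diag}(\mathrm e^{-y_i/2})\,u.
$$

Here $O$, $u$ and $y$ are independent, $O$ is uniform on the rotation group and $u\sim\mathcal N(0,I_d)$. On the cone $y_1<\dots<y_d$, the density of $y$ is proportional to

$$
\prod_i\exp(ay_i-\mathrm e^{y_i}/2)\prod_{i<j}(\mathrm e^{y_j}-\mathrm e^{y_i}).
$$

This density is log-concave, because $y_j+\log(1-\mathrm e^{y_i-y_j})$ is concave. Every log-concave distribution satisfies a Poincaré inequality (Bobkov, 1999), and so does the uniform distribution on a compact connected manifold. If $\tilde\nabla$ is the gradient in $(y,O,u)$, it follows that

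$$
\mathrm{var}(h)\le C\,\mathbf E|\tilde\nabla h|^2\tag{4.3}
$$

for bounded locally Lipschitz $h$.

The derivative of the map $(y,O,u)\mapsto\gamma$ has norm at most $C(1+\mathrm e^{-y_1})(1+|u|)$, and $R\le C(1+\mathrm e^{y_d})^2(1+|u|)^2$. Hence $|\tilde\nabla g|\le C\Lambda R^{-1}|\nabla g|$, where

$$
\Lambda=(1+\mathrm e^{-y_1})V,\qquad V=(1+\mathrm e^{y_d})^2(1+|u|)^3.
$$

*Step 4: truncation.* We claim that $P(\Lambda>r)\le Cr^{-a}$. Put $w_i=\mathrm e^{y_i}$. If $\Lambda>r$, then $V>r/2$ or $w_1<2V/r$. The first event has probability $O(r^{-a})$, since $V$ has moments of all orders. For the second, bound the density of $w$ by

$$
C\,w_1^{a-1}\,w_d^{d(d-1)/2}\prod_{i\ge2}w_i^{a-1}\mathrm e^{-w_i/2}.
$$

Integration over $w_1<2V/r$ gives a factor $CV^ar^{-a}$, and the remaining integral is finite. This proves the claim.

The function $\log\Lambda$ is Lipschitz in $(y,u)$. Let $\zeta$ equal 1 when $\Lambda\le r$, equal 0 when $\Lambda\ge2r$, and be linear in $\log\Lambda$ in between. Inequality (4.3) gives

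$$
\mathrm{var}(\zeta g)\le Cr^2\,\mathbf E\big[R^{-2}|\nabla g|^2\big]+C\,P(\Lambda>r).
$$

Also $\|g-\zeta g\|^2\le P(\Lambda>r)$. With inequality (4.2), we obtain $\mathrm{var}(f)\le C\{r^2\mathcal E(f)+r^{-a}\}$ for $r\ge1$. Take $r=m^{1/2}$. $\square$

Given any $z$, every component of the mixture has index at least $a=(\nu-d+1)/2$. By lemma 4 and passage to products, every complete data sampler satisfies (2.5) with $\beta=a/2$. Theorems 1 and 2(b) now give the upper bound in theorem 3.

### 4.6. *Central Limit Theorem*

If $\nu>d+3$, the upper bound makes $\sum_m\alpha(m)$ finite. A bounded stationary sequence with summable strong mixing coefficients satisfies the CLT (Ibragimov, 1962). This proves sufficiency in theorem 3(c).

Now let $\nu\le d+3$, i.e. $a\le2$, and suppose that the CLT holds for $h=p_1-\mathbf E[p_1]$. We first show that

$$
\langle f,h\rangle^2\le C\,\mathcal E(f)\qquad\text{for all bounded }f.\tag{4.4}
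$$

Here $K(\eta,\cdot)$ has a density for every $\eta$, so by Section 1.3 the chain converges from every starting point. The full conditionals of $p$, of the means and of the diagonal entries are Dirichlet, normal and shifted inverse gamma, with continuous parameters. The normalizing constant for an off-diagonal entry is locally bounded, being the integral of a bounded density over an interval of locally bounded length. Hence, for a fixed new value of $z$, the transition density is bounded below when both values of $\theta$ lie in a small cube. This gives a minorization $K(\eta,\cdot)\ge\epsilon\,\mathbf I_A(\eta)\,Q(\cdot)$, with $\pi(A)>0$ and $Q$ a probability measure.

Form the split chain, in which $J_m=1$ indicates that $\eta^{(m+1)}$ is drawn afresh from $Q$. Let $T$ be the first $m$ with $J_m=1$, and put $Y=\sum_{m=0}^Th(\eta^{(m)})$. Under the initial distribution $Q$, $T$ has finite mean, and the expected occupation measure of $\eta^{(0)},\dots,\eta^{(T)}$ is proportional to $\pi$. In particular $\mathbf E_Q[Y]=0$. Bednorz *et al.* (2008) proved that, for an ergodic chain and a centred $h\in L_2(\pi)$, the CLT holds if and only if $\mathbf E_Q[Y^2]<\infty$.

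Put $g(\eta)=\mathbf E_\eta[Y]$. It is finite almost everywhere because $h$ is bounded. Under $Q$ it has mean 0 and a finite second moment. The successive conditional expectations of $Y$, given $\eta^{(0)},\dots,\eta^{(m)}$ and $J_0,\dots,J_{m-1}$, form a martingale with increments

$$
\mathbf I_{\{m\le T\}}\big\{h(\eta^{(m)})+(1-J_m)\,g(\eta^{(m+1)})-g(\eta^{(m)})\big\}.
$$

Their second moments sum to at most $\mathbf E_Q[Y^2]$. By the occupation formula, the expression in braces is square integrable for the stationary chain. So is $J_m\,g(\eta^{(m+1)})$, and both have conditional mean 0 given $\eta^{(m)}$. Thus $\Delta=g(\eta^{(0)})-g(\eta^{(1)})$ satisfies

$$
\mathbf E[\Delta^2]<\infty,\qquad\mathbf E[\Delta|\eta^{(0)}]=h(\eta^{(0)}).
$$

Let $g_N=\max\{-N,\min(g,N)\}$, whose increments are bounded by $|\Delta|$. By dominated convergence and inequality (2.2),

$$
\langle f,h\rangle^2=\lim_{N\to\infty}\langle f,g_N-Kg_N\rangle^2\le\mathcal E(f)\,\mathbf E[\Delta^2].
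$$

This is inequality (4.4).

It remains to contradict it. With $\delta_0=\sum_j\delta_j$, conditional independence gives

$$
\langle f_\lambda,h\rangle=\sum_z\pi(z)\,\frac{i_1-\mathbf E[i_1]}{\delta_0+n}\,\mathbf E[f_\lambda|z].
$$

Since $\mathbf E[i_1]>0$, lemma 3 shows that the terms with $i_1=0$ sum to at most $-c\lambda^{-a}$. The others are $O(\lambda^{-a-1/2})$. Hence $\langle\lambda^af_\lambda,h\rangle\le-c$ for large $\lambda$. As $a\le2$ and $a<(\nu+1)/2$, we may take $q=a$ in (4.1), which gives $\mathcal E(\lambda^af_\lambda)\le C$.

Let $F$ be the sum of $\lambda^af_\lambda$ over $L$ distinct large powers $\lambda$ of 4. Then $\langle F,h\rangle\le-cL$. Each term of $\mathcal E(F)$ is half the mean-squared change of $F$ in one update. The summands have disjoint supports, so at most two of them change in any update, and $\mathcal E(F)\le2CL$. For large $L$ this contradicts inequality (4.4), and theorem 3 is proved. $\square$

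## 5. CONCLUSION

When data augmentation is irreducible, finiteness of the missing data is enough to carry geometric ergodicity and polynomial mixing rates from the complete data samplers to the fully conditional sampler. It does not carry $\phi$ mixing. Nor does it protect against a prior whose own Gibbs sampler is slow, as the inverse Wishart example shows.

Two restrictions should be noted. First, our rates concern a fixed sample. The constant in the lower bound involves the posterior probability of an empty component, which can be very small when all $k$ components are needed to fit the data. Secondly, for $\nu\le3$, which can occur only in dimensions 2 and 3, theorem 3 settles geometric ergodicity and the CLT but leaves the exact mixing exponent open.
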